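# A Universal Sieve for Implementing Nested Time-Invariant Algorithms on Compact Sets, with Applications to Min Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents a single rule, called the sieve, which reads the iterates of an algorithm one at a time and decides, from their mutual distances alone, which of them to retain. It rejects at most a prescribed fraction of them. Suppose that the iterates lie in a compact set and follow a closed, time-invariant point-to-set map, up to errors whose averages tend to zero at an unknown rate. We prove that every accumulation point of the retained iterates is an accumulation point of an error-free run. No descent function, optimality test, error bound, summability or Sard condition is needed.

It follows that infinite loops, nested to any finite depth, can be truncated without coordinating their precisions, provided that the spaces are compact, the elementary operations are closed, and each loop is time invariant and valid from every starting point. Conversely, on compact spaces, such algorithms exist for every problem that can be solved from data of unknown accuracy. The sieve is applied to stochastic approximation with bounded iterates, and to continuously differentiable min max problems whose inner stationary points are maximizers.

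## I. Introduction

Convergence theorems in optimization are usually proved for *conceptual* algorithms, in which one iteration may call for an infinite computation. The standard example is the minimization of $\phi(x)=\max_y f(x,y)$. In practice the inner computation is truncated, and one would like the convergence theorem to survive. In general it does not, even when the errors tend to zero. The iterates can creep along the solution set, leave it, return, and repeat this forever.

The existing theories exclude this behavior by additional hypotheses. The theory of Polak [2], [3] uses a descent function to regulate the precision. The theory of Fejér monotone methods requires summable errors [4]. The differential inclusion method of Benaïm, Hofbauer and Sorin [5] shows that accumulation points are chain recurrent, and uses a Sard condition to conclude that they are stationary; see also [6]. Ríos-Zertuche [7] showed that this condition cannot simply be dropped.

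Klessig and Polak [1] considered approximations for which no error bounds are available. For their algorithm model they proved that *at least one* accumulation point is desirable. For one method of feasible directions they added a sieve, which tests an optimality function and extracts a subsequence *all* of whose accumulation points are desirable. They left open whether a general statement of this kind can be made.

We shall show that it can, and that the sieve need not know anything about the algorithm or the problem. On a compact space, whatever has been proved about the accumulation points of all runs of a closed, time-invariant algorithm remains true for the sifted inexact algorithm (Theorem 2.8). This settles the question in [1], and it also covers algorithms which have no descent function.

The theorem can be applied to its own output. Hence any finite tower of such algorithms can be replaced by a single sequence of finite computations (Theorem 3.5). General towers of limits cannot be collapsed [8]. Ours can because each loop is time invariant and valid from every starting point, and because the conclusion concerns accumulation points.

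The closest earlier work concerns time averages. Limits of the empirical measures of a perturbed run are invariant [9], [10], so the run spends most of its time near the closure of the recurrent points. For subgradient methods, accumulation points whose neighborhoods are visited a positive fraction of the time are critical [11], [12]. Fridy [13] showed that the other accumulation points of a bounded real sequence can be removed by altering a set of terms of density zero, but this set is defined from the whole infinite sequence. These results do not tell a user which iterates to keep. Moreover, invariant measures locate the iterates only up to a closure, which may destroy the conclusion and prevents nesting (Comment 3.6).

The ingredients of our proof are classical: leader clustering [14], the covering argument behind the lemmas of Riesz and Pliss [15], and the addition of return times [16]. A related fact in logic, that recurrent points can be obtained from a compactness principle alone, is due to Day [17].

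Our results are qualitative. The sieve preserves a rate which the iterates already have, but we do not obtain new rates. The next section constructs the sieve. We then treat nested algorithms, random errors and min max problems, and prove a converse in the Appendix.

## II. A Model for Sifting

Let $(T,d)$ be a compact metric space. Products carry the maximum metric. We model an algorithm by a nonempty closed set $G\subset T\times T$, the graph of its search function, in the spirit of Zangwill [18].

**2.1 Definition.** An *exact run* of $G$ is a sequence $\{u_t\}_{t\ge0}$ with $(u_t,u_{t+1})\in G$ for all $t$. An accumulation point $z$ of the run is *essential* if, for every neighborhood $U$ of $z$, the set $\{t\mid u_t\in U\}$ has positive upper density. The *errors* and *mean errors* of an arbitrary sequence $x_1,x_2,\dots$ in $T$ are

$$e_j=\operatorname{dist}\big((x_{j-1},x_j),G\big),\qquad \bar e_i=\frac1i\sum_{j=2}^i e_j .$$

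**2.2 Example.** Let $T$ be the circle $\mathbb R/2\mathbb Z$, let $\Delta=[0,1]$, and put

$$S_\varepsilon(t)=t+\tfrac12\operatorname{dist}(t,\Delta)+\varepsilon .$$

Every exact run of $S_0$ converges to a point of $\Delta$. Now let $x_{i+1}=S_{\varepsilon_i}(x_i)$, where $0<\varepsilon_i\le\frac14$, $\varepsilon_i\to0$ and $\sum\varepsilon_i=\infty$. This sequence goes around the circle infinitely often, in steps of length at most $\frac12$. Hence it has an accumulation point in $J=[\frac54,\frac74]$, although its errors tend to zero.

The sieve compares the recent history of each iterate with earlier histories. Given $x_1,x_2,\dots$, put $x_i=x_1$ for $i\le0$. For $k\ge1$ define

**2.3** $\displaystyle\qquad d_k(i,j)=\max_{0\le s\le k}d(x_{i-s},x_{j-s}).$

For each *level* $k$, we assign *labels* $\lambda_k(1),\lambda_k(2),\dots$ in this order, keeping a list of indices called *leaders*. The list is initially empty. If no leader $l$ satisfies $d_k(i,l)\le1/k$, append $i$ to the list. Then let $\lambda_k(i)$ be the position in the list of the first leader $l$ with $d_k(i,l)\le 1/k$.

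**2.4 The Sieve**

*Step 0:* Select $\eta\in(0,1)$, put $w(k,a)=\dfrac{\eta}{k(k+1)\,a(a+1)}$, and set $i=1$.

*Step 1:* Read $x_i$. Compute the labels $\lambda_k(j)$ for $k,j\le i$.

*Step 2:* Retain $x_i$ if, for all $k,\ell\in\{1,\dots,i\}$,

**2.5** $\displaystyle\qquad \#\{j\mid i-\ell<j\le i,\ \lambda_k(j)=\lambda_k(i)\}\ \ge\ w\big(k,\lambda_k(i)\big)\,\ell .$

Otherwise reject $x_i$.

*Step 3:* Set $i=i+1$ and go to Step 1.

The decision on $x_i$ is a finite computation involving only the distances among $x_1,\dots,x_i$. It uses neither $G$ nor any description of $T$. For $k>i$, inequality (2.5) holds automatically, since its left side is at least one.

**2.6 Lemma.** For every sequence and every $N$, at most $\eta N$ of the first $N$ terms are rejected. In particular, the last retained index not exceeding $N$ is at least $(1-\eta)N$.

*Proof.* Fix $k$ and $a$. Let $E=\{j\le N\mid\lambda_k(j)=a\}$, and let $B\subset E$ consist of the indices at which (2.5) fails at level $k$. Each $i\in B$ is the right end point of an interval $I\subset\{1,\dots,N\}$ with $\#(E\cap I)<w(k,a)\,\#I$.

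Select such an interval for the largest element of $B$, then for the largest element of $B$ to the left of that interval, and so on. The selected intervals are disjoint and cover $B$. Hence $\#B\le w(k,a)N$. Since $\sum_{k,a\ge1}w(k,a)=\eta$, the lemma follows. ∎

Thus any nonincreasing bound $\rho(i)$ on the distance of $x_i$ from a solution set gives the bound $\rho((1-\eta)N)$ for the last iterate retained by time $N$.

**2.7 Lemma.** There are numbers $\theta_k>0$, depending only on $T$, $\eta$ and $k$, with the following property. If $x_i$ is retained, $k\ge1$ and $1\le\ell\le i$, then at least $\theta_k\ell$ indices $j\in(i-\ell,i]$ satisfy $d_k(i,j)\le2/k$.

*Proof.* The histories $(x_l,\dots,x_{l-k})$ of distinct leaders at level $k$ are more than $1/k$ apart in the compact space $T^{k+1}$. Their number is therefore at most some $P_k$ which does not depend on the sequence. Indices with the same label are within $2/k$ of each other. Take $\theta_k=w(k,P_k)$ and use (2.5). ∎

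We state the main theorem for a family of finite sequences, because this form is needed for nested loops.

**2.8 Theorem.** For $\nu=1,2,\dots$, let $x^\nu_1,\dots,x^\nu_{i_\nu}$ be a sequence in $T$ whose last term is retained. Suppose that $i_\nu\to\infty$, that the mean errors $\bar e^{\,\nu}_{i_\nu}$ relative to $G$ tend to zero, and that $x^\nu_{i_\nu}\to z$. Then $z$ is an essential accumulation point of an exact run of $G$.

*Proof.* By a diagonal argument, we may assume that $x^\nu_{i_\nu-s}\to z_s$ for every $s\ge0$. Here $z_0=z$, and $s$ counts backward in time.

*(i) We have $(z_{s+1},z_s)\in G$ for every $s$.* Suppose that $\rho=\operatorname{dist}((z_{s+1},z_s),G)>0$. Choose $k\ge s+1$ with $2/k<\rho$. By Lemma 2.7 with $\ell=i_\nu$, at least $\theta_ki_\nu-(s+1)$ indices $j\ge s+2$ satisfy $d_k(i_\nu,j)\le2/k$. For each of them,

$$e^\nu_{j-s}\ \ge\ e^\nu_{i_\nu-s}-2/k .$$

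Since $e^\nu_{i_\nu-s}\to\rho$, we obtain $\liminf\bar e^{\,\nu}_{i_\nu}\ge\theta_k(\rho-2/k)>0$, a contradiction.

*(ii) The limiting history recurs.* Fix $k$ and $\ell$, and apply Lemma 2.7 for large $\nu$, writing $j=i_\nu-n$. The same set of values $n\in\{0,\dots,\ell-1\}$ occurs for infinitely many $\nu$. Passing to the limit, we find that at least $\theta_k\ell$ of these values satisfy

**2.9** $\displaystyle\qquad d(z_{n+s},z_s)\le 2/k\qquad\text{for } 0\le s\le k .$

In particular, for every $k$, (2.9) holds for some $n\ge1$.

*(iii) Construction of a forward run.* Put $N_0=0$. Given $N_r$, use (2.9) with $k\ge\max\{N_r,2^{r+1}\}$ to choose $n_r\ge1$ such that

$$d(z_{n_r+s},z_s)\le2^{-r}\qquad\text{for }0\le s\le N_r ,$$

and put $N_{r+1}=N_r+n_r$. Define $u^r_t=z_{N_r-t}$ for $0\le t\le N_r$. By (i), consecutive terms of $u^r$ form pairs in $G$. Since $u^{r+1}_t=z_{n_r+(N_r-t)}$, we have $d(u^{r+1}_t,u^r_t)\le2^{-r}$ for $t\le N_r$.

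Hence $u_t=\lim_ru^r_t$ exists for every $t$. Because $G$ is closed, $\{u_t\}$ is an exact run. Moreover,

$$d(u_t,z_{N_r-t})\le2^{1-r}\qquad\text{for }0\le t\le N_r .$$

Finally, apply (ii) with $\ell=N_r+1$ and $s=0$. At least $\theta_k(N_r+1)$ of the points $u_0,\dots,u_{N_r}$ lie within $2/k+2^{1-r}$ of $z$. Since $N_r\to\infty$, the run visits the ball of radius $3/k$ about $z$ with upper density at least $\theta_k$. As $k$ is arbitrary, the theorem follows. ∎

**2.10 Corollary.** Let $\Delta\subset T$, not necessarily closed, contain every essential accumulation point of every exact run of $G$.

(i) If $\{x_i\}$ is infinite and $\bar e_i\to0$, then infinitely many terms are retained, and all their accumulation points lie in $\Delta$.

(ii) For every open $U\supset\Delta$ there is a $\delta>0$ such that, in any sequence in $T$, every retained term $x_i$ with $i\ge1/\delta$ and $\bar e_i\le\delta$ lies in $U$.

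*Proof.* For (i), use Lemma 2.6 and apply Theorem 2.8 to initial segments. If (ii) failed, there would be finite sequences as in Theorem 2.8 whose last terms converge to a point of $T\setminus U$. ∎

For closed $\Delta$, the hypothesis is also necessary if (i) is to hold for every $\eta$. Indeed, suppose that an exact run visits a closed set disjoint from $\Delta$ with upper density greater than $\eta$. Then infinitely many of these visits are retained.

**2.11 Corollary.** Let $c:T\to\mathbb R$ be continuous and let $\Delta\subset T$. Suppose that $\{x_i\}\subset T$ satisfies the following conditions:

(a) $\limsup\,[c(x_{i+1})-c(x_i)]\le0$.

(b) For every $x\notin\Delta$ there are a neighborhood $U$ of $x$ and a $\delta>0$ such that $c(x_{i+1})\le c(x_i)-\delta$ for all large $i$ with $x_i\in U$.

Then every accumulation point of the retained terms lies in $\Delta$.

*Proof.* Let $G$ be the set of accumulation points of the pairs $(x_i,x_{i+1})$. By compactness, $e_i\to0$. For $(u,v)\in G$ we have $c(v)\le c(u)$, with strict inequality if $u\notin\Delta$. Thus $c$ converges along every exact run. If $z$ is an accumulation point of such a run, a further subsequence gives a pair $(z,z')\in G$ with $c(z')=c(z)$. Hence $z\in\Delta$, and Corollary 2.10 applies. ∎

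**2.12 Comment.** This answers the question of Klessig and Polak. Consider an infinite sequence constructed by Algorithm Model (2.9) of [1], under Assumptions (2.4) of [1]. The precision index tends to infinity [1, Lemma 2.19], and the approximate costs converge uniformly to $c$. The acceptance test therefore gives (a), and their assumption (2.4)(iii) gives (b).

Their model does need a sieve. In Example 2.2, let $c(t)=d(t,0)$ and $A_j=S_{1/(j+4)}$. Let $\delta_j$ be $1/(j+4)$ plus the acceptance threshold at precision $j$, and allow approximate costs within $\delta_j$ of $c$. Their assumptions then hold. Report $c+\delta_j$ in their Step 1 and $c-\delta_j$ in their Step 2. The first trial at every precision is accepted, so the iterates enter $J$ infinitely often.

The next result shows that $\eta$ cannot be zero, and that a convergent subsequence cannot be demanded.

**2.13 Proposition.** In the setting of Example 2.2, consider any rule which retains or rejects $x_i$ on the basis of $x_1,\dots,x_i$. Errors are measured relative to $S_0$.

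(i) If the rule rejects only a set of density zero from every sequence, then it retains infinitely many points of $J$ from some sequence with $e_i\to0$.

(ii) If the rule retains infinitely many terms of every sequence, then the retained terms fail to converge for some sequence with $e_i\to0$.

*Proof.* (i) For fixed $\varepsilon\in(0,\frac14]$, the iterates of $S_\varepsilon$ visit $J$ with positive lower density. We may therefore iterate $S_\varepsilon$ until a new point of $J$ is retained, then halve $\varepsilon$, and repeat.

(ii) Stay at $\frac14$ until a new term is retained. Move within $\Delta$ to $\frac34$, and stay there until a new term is retained. Move back and repeat, using step lengths which tend to zero. ∎

## III. Implementation of Nested Algorithms

In this section all spaces are nonempty compact metric spaces, and all point-to-set maps have nonempty values.

**3.1 Definition.** A *conceptual algorithm* is a point-to-set map built from finitely many given maps, called *primitives*, by finitely many applications of the following operations.

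(i) *Composition:* $(B\circ A)(u)=\bigcup_{v\in A(u)}B(v)$.

(ii) *Pairing:* $(A,B)(u)=A(u)\times B(u)$.

(iii) *Iteration to the limit:* for $A:P\times T\to2^T$, the set $A^\infty(p)$ consists of all accumulation points of all sequences with $u_0\in T$ and $u_{t+1}\in A(p,u_t)$.

The map $A$ in (iii) may itself contain infinite loops. The parameter $p$ carries the problem data and the current variables of the outer loops. The usual global convergence theorem for a loop says that $A^\infty(p)$ consists of desirable points.

**3.2 Definition.** A sequence of maps $\{A_j\}$ *approximates* $A$ if

$$j_\nu\to\infty,\quad u_\nu\to u,\quad v_\nu\in A_{j_\nu}(u_\nu),\quad v_\nu\to v\qquad\text{imply}\qquad v\in A(u).$$

If $A$ has a closed graph, this holds whenever the graph of $A_j$ lies within some distance $\delta_j\to0$ of that graph. The numbers $\delta_j$ need not be known. We do not require closedness in the definition, since operation (iii) does not preserve it.

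**3.3 Truncation Subprocedure.** A point $p\in P$, an integer $j\ge1$ and maps $A_1,A_2,\dots:P\times T\to2^T$ must be supplied.

*Step 0:* Select any $x_1\in T$ and any integer $N>j$.

*Step 1:* For $i=1,\dots,N-1$, select any $j(i)\ge j$ and compute an $x_{i+1}\in A_{j(i)}(p,x_i)$.

*Step 2:* Apply the sieve (2.4), with a fixed $\eta$, and return the last retained term.

Let $A^\infty_j(p)$ be the set of points which can be returned. It is nonempty, since $x_1$ is always retained.

**3.4 Lemma.** If $\{A_j\}$ approximates $A$, then $\{A_j^\infty\}$ approximates $A^\infty$.

*Proof.* Suppose that $j_\nu\to\infty$, $p_\nu\to p$, $z_\nu\in A^\infty_{j_\nu}(p_\nu)$ and $z_\nu\to z$. Let $E_\nu$ be the set of consecutive pairs in the computation which returned $z_\nu$, and put

$$G=\bigcap_{\mu\ge1}\ \operatorname{cl}\bigcup_{\nu\ge\mu}E_\nu .$$

This set is nonempty and closed. By compactness, the largest distance from a point of $E_\nu$ to $G$ tends to zero. By Definition 3.2, every $(u,v)\in G$ satisfies $v\in A(p,u)$.

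Cut the $\nu$-th computation at its last retained index $i_\nu$. This does not alter the decisions of the sieve, and $i_\nu\ge(1-\eta)j_\nu$ by Lemma 2.6. Theorem 2.8 shows that $z$ is an accumulation point of an exact run of $G$. Hence $z\in A^\infty(p)$. ∎

**3.5 Theorem.** Let $A:P\to2^T$ be a conceptual algorithm, and suppose that each primitive is supplied with an approximating sequence. Define $A_j$ by replacing every primitive by its $j$-th approximation and every iteration to the limit by Subprocedure 3.3, starting with the innermost loops.

Then a point of $A_j(p)$ is computed by finitely many evaluations of approximate primitives and distances, and $\{A_j\}$ approximates $A$. In particular, if $p_j\to p$ and $z_j\in A_j(p_j)$, then every accumulation point of $\{z_j\}$ belongs to $A(p)$.

*Proof.* We use induction on the construction of $A$. Finiteness is clear. Pairing preserves Definition 3.2. Composition preserves it as well, because the intermediate values have a convergent subsequence. Lemma 3.4 treats iteration to the limit. ∎

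No relation is required among the lengths of the loops, the accuracies of the primitives and the accuracy of the data. Warm starts are allowed. The outermost loop need not be restarted either: if $x_{i+1}\in A_{j(i)}(p_i,x_i)$ with $j(i)\to\infty$ and $p_i\to p$, apply Corollary 2.10 with $G$ the set of accumulation points of consecutive pairs.

**3.6 Comment.** Returning the last iterate of an inner loop would not suffice, even with exact primitives. In Example 2.2, the run of $S_0$ started at $1+\frac12(\frac23)^N$ is at $\frac32$ after $N$ steps.

It is also essential to the induction that no closure appears in Lemma 3.4, since an outer loop has no reason to behave correctly on the additional points. For instance, let $A$ be the time-one map of the matching pennies dynamics

$$\dot x=x(1-x)(1-2y),\qquad \dot y=-y(1-y)(1-2x)$$

on $[0,1]^2$. Interior orbits are periodic or stationary, and boundary orbits converge to corners. Thus $A^\infty$ is the open square together with the corners. Its closure is the whole square, whereas the retained iterates cannot accumulate on an open edge.

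## IV. Algorithms with Random Errors

We first consider a randomized algorithm, described by a Markov kernel $Q$ on a compact metric space $T$. The invariance argument in the next proof is standard; compare [9].

**4.1 Theorem.** Suppose that $Q$ maps continuous functions to continuous functions, and that from every starting point the chain converges in probability to a closed set $\Delta$. Let $\{x_i\}\subset T$ be adapted to a filtration $\{\mathcal F_i\}$, and suppose that for every continuous $\psi$,

$$E[\psi(x_{i+1})\mid\mathcal F_i]-Q\psi(x_i)\to0\quad\text{almost surely.}$$

Then, almost surely, every accumulation point of the retained terms lies in $\Delta$.

*Proof.* By the strong law for bounded martingale differences, almost surely $N^{-1}\sum_{i\le N}(\psi-Q\psi)(x_i)\to0$ for all $\psi$ in a countable dense subset of $C(T)$. Hence every weak limit $\mu$ of the empirical measures is invariant under $Q$.

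Let $\psi_0=\operatorname{dist}(\cdot,\Delta)$. By dominated convergence, $\int\psi_0\,d\mu=\int Q^t\psi_0\,d\mu\to0$ as $t\to\infty$. Thus the averages of $\psi_0(x_j)$ tend to zero. For retained $x_i$, Lemma 2.7 gives

$$\psi_0(x_i)\le\frac2k+\frac1{\theta_k\,i}\sum_{j\le i}\psi_0(x_j).$$

Let $i\to\infty$ and then $k\to\infty$. ∎

We now turn to methods with vanishing steps,

**4.2** $\displaystyle\qquad x_{i+1}=x_i+\gamma_i(v_i+\xi_{i+1}).$

**4.3 Assumptions.**

(i) The iterates lie in a closed set $K\subset\mathbb R^n$. The map $F:K\to2^{\mathbb R^n}$ has a closed graph and nonempty convex values, and is bounded on bounded sets.

(ii) The steps $\gamma_i\in(0,1]$ are deterministic, $\gamma_i\to0$, and $\sum\gamma_i=\infty$.

(iii) The noise is adapted to a filtration $\{\mathcal F_i\}$, with $E[\xi_{i+1}\mid\mathcal F_i]=0$ and $E[\|\xi_{i+1}\|^\kappa\mid\mathcal F_i]\le\sigma$ for constants $\kappa\in(1,2]$ and $\sigma<\infty$.

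Put $i(1)=1$, and let $i(N+1)$ be the least index for which $\tau_N=\sum_{i(N)\le i<i(N+1)}\gamma_i\ge1$. We call $u_N=x_{i(N)}$ the *checkpoints*, and apply the sieve to them. A *solution* is a locally absolutely continuous curve in $K$ satisfying $\dot x(t)\in F(x(t))$ almost everywhere.

**4.4 Theorem.** Under Assumptions 4.3, the following holds almost surely on the event that $\{x_i\}$ is bounded and $\operatorname{dist}((x_i,v_i),\operatorname{graph}F)\to0$. Every accumulation point $z$ of the retained checkpoints has the form $z=\lim_r x(t_r)$, where $t_r\to\infty$ and $x(\cdot)$ is a bounded solution on $[0,\infty)$.

*Proof.* Let $m_N$ be the largest norm of the partial sums $\sum_{i=i(N)}^{l}\gamma_i\xi_{i+1}$, for $i(N)\le l<i(N+1)$. Since $\kappa\le2$ and $\tau_N\le2$, Burkholder's inequality gives

$$E[m_N^\kappa\mid\mathcal F_{i(N)}]\le C\sigma\sum_{i(N)\le i<i(N+1)}\gamma_i^\kappa\le2C\sigma\sup_{i\ge i(N)}\gamma_i^{\kappa-1}\to0 .$$

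By the strong law for bounded martingale differences, the averages of $\min\{1,m_N\}$ tend to zero almost surely. Fix such an outcome in the stated event. Then $m_N\to0$ along a set $L$ of integers of density one.

Let $T$ be the closure of $\{x_i\}$, and let $G$ be the set of accumulation points of $(u_N,u_{N+1})$, $N\in L$. The mean errors of $\{u_N\}$ relative to $G$ tend to zero. It suffices to show that every pair $(u,u')\in G$ is joined by a solution $[0,1]\to T$. These solutions can then be concatenated along the exact run supplied by Theorem 2.8.

Take a subsequence of $L$ along which $(u_N,u_{N+1})\to(u,u')$. Let $X_N$ be the polygonal curve which starts at $u_N$ and moves with velocity $v_i$ for time $\gamma_i$, successively for $i(N)\le i<i(N+1)$. The $v_i$ are bounded, so these curves have a common Lipschitz constant. On the piece with index $i$, the curve is within $m_N+O(\gamma_i)$ of $x_i$. Since $\tau_N\to1$, a further subsequence converges uniformly on $[0,1]$ to a Lipschitz curve $X$ in $T$ from $u$ to $u'$.

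Let $t\in(0,1)$ be a point of differentiability of $X$, and let $\varepsilon>0$. By (4.3)(i), for large $N$ and almost all $s$ in a fixed neighborhood of $t$, the velocity $\dot X_N(s)$ lies within $\varepsilon$ of $F(X(t))$. The set of such vectors is closed and convex. It therefore contains the nearby difference quotients of $X_N$, those of $X$, and $\dot X(t)$. As $\varepsilon$ is arbitrary, $\dot X(t)\in F(X(t))$. ∎

**4.5 Corollary.** If, in addition, every bounded solution satisfies $\int_0^\infty\|\dot x\|^2dt<\infty$, then the points $z$ in Theorem 4.4 satisfy $0\in F(z)$.

*Proof.* The integral over $[t_r,t_r+1]$ tends to zero. Hence there are times $s_r$ in these intervals with $x(s_r)\to z$, $\dot x(s_r)\to0$ and $\dot x(s_r)\in F(x(s_r))$. The graph of $F$ is closed. ∎

**4.6 Comment.** Let $\phi$ be locally Lipschitz and path differentiable. This means that, along every Lipschitz curve and for almost all $t$, $\frac d{dt}\phi(x(t))=\langle v,\dot x(t)\rangle$ for all Clarke subgradients $v\in\partial\phi(x(t))$. For $F=-\partial\phi$ we get $\frac d{dt}\phi(x(t))=-\|\dot x(t)\|^2$, so Corollary 4.5 applies.

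Thus, under (4.3)(ii) and (iii), the retained checkpoints of a bounded run of the stochastic subgradient method almost surely accumulate only at critical points, even with a bias which vanishes arbitrarily slowly. The results on all accumulation points in [6] and [12] use a Sard condition and further restrictions on the steps.

## V. Solution of Min Max Problems Under a Weakened Concavity Assumption

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g^1,\dots,g^s:\mathbb R^n\to\mathbb R$ be continuously differentiable. Suppose that $\Omega_x=\{x\mid g^q(x)\le0,\ q=1,\dots,s\}$ is nonempty and compact, and that $\Omega_y\subset\mathbb R^m$ is nonempty, compact and convex. We wish to minimize $\phi(x)=\max_{y\in\Omega_y}f(x,y)$ over $\Omega_x$. Let $Y(x)$ be the set of maximizers, and put

$$\Gamma(x,y)=\max_{y'\in\Omega_y}\langle\nabla_yf(x,y),y'-y\rangle .$$

**5.1 Assumption.** If $(x,y)\in\Omega_x\times\Omega_y$ and $\Gamma(x,y)=0$, then $y\in Y(x)$.

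This holds when $f(x,\cdot)$ is concave, as in [1], and also when it is only pseudoconcave. For $x\in\Omega_x$ define

**5.2** $\displaystyle\qquad D(x)=\operatorname{co}\Big(\{\nabla_xf(x,y)\mid y\in Y(x)\}\cup\{\nabla g^q(x)\mid g^q(x)=0\}\Big).$

The map $D$ is bounded and has a closed graph. By the separation theorem, $0\in D(x)$ is equivalent to the optimality condition (5.5) of [1]. The following algorithm reaches this condition with no inner loop, regularization, line search or optimality test. The use of two time scales is borrowed from [19].

**5.3 Algorithm for Min Max Problems**

*Step 0:* Select $x_1\in\Omega_x$, $y_1\in\Omega_y$, and numbers $\beta_i,\gamma_i\in(0,1]$ with $\beta_i\to0$, $\gamma_i/\beta_i\to0$ and $\sum\gamma_i=\infty$. Set $i=1$.

*Step 1:* If $x_i$ is a checkpoint, pass it to the sieve. If it is retained, output $(x_i,y_i)$.

*Step 2:* Compute approximations $a_i$ to $\nabla_xf(x_i,y_i)$ and $b_i$ to $\nabla_yf(x_i,y_i)$.

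*Step 3:* Compute a maximizer $\bar y_i$ of $\langle b_i,\cdot\rangle$ on $\Omega_y$, and set $y_{i+1}=y_i+\beta_i(\bar y_i-y_i)$.

*Step 4:* Compute the vector $h_i$ of least Euclidean norm in
$$\operatorname{co}\big(\{a_i\}\cup\{\nabla g^q(x_i)\mid g^q(x_i)\ge-\sqrt{\gamma_i}\}\big).$$

*Step 5:* If $x_i-\gamma_ih_i\in\Omega_x$, set $x_{i+1}=x_i-\gamma_ih_i$; otherwise set $x_{i+1}=x_i$. Set $i=i+1$ and go to Step 1.

Throughout this section, Assumption 5.1 is in force and the errors in Step 2 tend to zero. No rate is assumed.

**5.4 Lemma.** The gaps $r_i=\phi(x_i)-f(x_i,y_i)$ tend to zero.

*Proof.* Since $\|h_i\|\le\|a_i\|$, we have $\|x_{i+1}-x_i\|=O(\gamma_i)=o(\beta_i)$. On bounded sets, $f$ and $\phi$ are Lipschitz and $\nabla_yf$ is uniformly continuous. Hence

$$r_{i+1}=r_i-\beta_i\Gamma(x_i,y_i)+o(\beta_i).$$

Let $\varepsilon>0$. By Assumption 5.1 and compactness, there is a $\delta>0$ such that $\Gamma\ge2\delta$ wherever $\phi-f\ge\varepsilon$ in $\Omega_x\times\Omega_y$. For large $i$, therefore, $r_i\ge\varepsilon$ implies $r_{i+1}\le r_i-\delta\beta_i$, while $r_i<\varepsilon$ implies $r_{i+1}\le2\varepsilon$. Since $\sum\beta_i=\infty$, it follows that $\limsup r_i\le2\varepsilon$. ∎

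**5.5 Lemma.** Let $v_i=(x_{i+1}-x_i)/\gamma_i$. Then $\operatorname{dist}((x_i,v_i),\operatorname{graph}(-D))\to0$.

*Proof.* If the step is taken, then $v_i=-h_i$. If it is refused, then $g^q(x_i-\gamma_ih_i)>0$ for some $q$. For large $i$ this forces $g^q(x_i)\ge-\sqrt{\gamma_i}$. The least norm property then gives $\langle\nabla g^q(x_i),h_i\rangle\ge\|h_i\|^2$, and so

$$0<g^q(x_i-\gamma_ih_i)\le-\gamma_i\|h_i\|^2+o(\gamma_i).$$

Thus $h_i\to0$ along the refused steps, and $v_i+h_i\to0$ along the whole sequence.

Now suppose that $(x_i,y_i,h_i)\to(x,y,h)$ along a subsequence. By Lemma 5.4, $y\in Y(x)$. Also $a_i\to\nabla_xf(x,y)$, and eventually all the constraints used in Step 4 are active at $x$. Hence $h\in D(x)$. The lemma follows by compactness. ∎

**5.6 Lemma.** Every solution of $\dot x\in-D(x)$ in $\Omega_x$ satisfies $\int_0^\infty\|\dot x\|^2dt<\infty$.

*Proof.* For almost every $t>0$, the inclusion holds and both $x(\cdot)$ and $\varphi=\phi\circ x$ are differentiable at $t$. Fix such a $t$.

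For $y\in Y(x(t))$, the nonnegative function $\varphi(\cdot)-f(x(\cdot),y)$ vanishes at $t$. Hence $\dot\varphi=\langle\nabla_xf(x,y),\dot x\rangle$. If $g^q(x(t))=0$, then $g^q(x(\cdot))$ has a maximum at $t$, and so $\langle\nabla g^q(x),\dot x\rangle=0$.

Write $-\dot x$ as a convex combination as in (5.2), and let $\alpha\in[0,1]$ be the total weight of the gradients of $f$. Taking the scalar product with $\dot x$ gives $-\|\dot x\|^2=\alpha\dot\varphi$. If $\dot x\ne0$, it follows that $\dot\varphi\le-\|\dot x\|^2$. If $\dot x=0$, then $\dot\varphi=0$, and the same inequality holds. Since $\phi$ is bounded on $\Omega_x$, integration completes the proof. ∎

**5.7 Theorem.** Suppose that Assumption 5.1 holds and that the errors in Step 2 tend to zero. Then Algorithm 5.3 outputs infinitely many pairs, and every accumulation point $(\hat x,\hat y)$ of these pairs satisfies $\hat x\in\Omega_x$, $\hat y\in Y(\hat x)$ and $0\in D(\hat x)$.

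*Proof.* The output is infinite by Lemma 2.6, the iterates are feasible by construction, and $\hat y\in Y(\hat x)$ by Lemma 5.4. By Lemmas 5.5 and 5.6, Corollary 4.5 applies with $K=\Omega_x$, $F=-D$ and $\xi_i=0$. ∎

## Appendix: A Converse to Theorem 3.5

We now show that the algorithms of Section III cover every problem on compact spaces that can be solved from data of unknown accuracy. The argument for (b) ⇒ (c) adapts the idea of jump inversion in computable analysis [20], [21].

**A.1 Theorem.** Let $P$ and $T$ be nonempty compact metric spaces, and let $\Delta(p)\subset T$ be given for each $p\in P$. The following statements are equivalent.

(a) Some conceptual algorithm $A$, whose primitives have closed graphs, satisfies $A(p)\subset\Delta(p)$ for all $p$.

(b) There is a function $M$, from finite sequences in $P$ to $T$, such that whenever $p_j\to p$, every accumulation point of $M(p_1,\dots,p_j)$ lies in $\Delta(p)$.

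(c) There is a continuous optimality function $\Theta:P\times T\to(-\infty,0]$ such that $\emptyset\ne\{x\mid\Theta(p,x)=0\}\subset\Delta(p)$ for all $p$.

*Proof.* If (c) holds, the zero set of $\Theta$ is the graph of a closed primitive, which gives (a). If (a) holds, each primitive approximates itself, and Theorem 3.5 gives (b).

Suppose that (b) holds. For each $k$, choose finite covers $\mathcal B_k$ of $P$ and $\mathcal U_k$ of $T$ by closed sets of diameter at most $1/k$. A *node of depth $k$* is a tuple $b=(B_1,\dots,B_k)$, with $B_r\in\mathcal B_r$, such that $P_b=\bigcap_rB_r$ is nonempty. Its parent is obtained by deleting $B_k$.

We attach a finite sequence $\sigma_b$ to each node, beginning with the empty sequence at the root. For a node $b$ of depth $k$, start with the sequence of its parent, and consider the sets $U\in\mathcal U_k$ in turn. If the current sequence can be prolonged by a nonempty string from $P_b$ so that $M$ takes a value in $U$, make such a prolongation and record the value. Let $\sigma_b$ be the final sequence and $V_b$ the set of recorded values. Put

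$$C_b=\operatorname{cl}\{M(\sigma_b\tau)\mid\tau\text{ is a nonempty finite string from }P_b\}.$$

If $M(\sigma_b\tau)\in U$, then a suitable prolongation existed when $U$ was considered, so $V_b$ meets $U$. Consequently,

**A.2** $\displaystyle\qquad V_b\neq\emptyset\quad\text{and}\quad\operatorname{dist}(x,V_b)\le1/k\ \text{ for all }x\in C_b .$

In particular, $\sigma_b$ is longer than the sequence of its parent. Both $P_b$ and $C_b$ decrease along each branch. Define the closed set

$$R=\bigcap_{k\ge1}\ \bigcup_{b\text{ of depth }k}P_b\times C_b .$$

Every $p$ lies in the sets $P_b$ along some infinite branch. The corresponding sets $C_b$ are nonempty, compact and nested, so $(p,x)\in R$ for some $x$.

Conversely, let $(p,x)\in R$. By König's lemma, there is an infinite branch $b_1,b_2,\dots$ with $(p,x)\in P_{b_k}\times C_{b_k}$ for all $k$. The strings $\sigma_{b_k}$ are initial segments of one infinite sequence, which converges to $p$. The points of $V_{b_k}$ are values of $M$ on initial segments of this sequence of length at least $k$. By (A.2), $x$ is an accumulation point of these values, and hence $x\in\Delta(p)$. Thus $\Theta=-\operatorname{dist}(\cdot,R)$ satisfies (c). ∎

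For example, consider the least norm solution of $\min\{px\mid |x|\le1\}$, for $p\in[-1,1]$. It is unique and discontinuous at $p=0$, so (c) fails. No conceptual algorithm with closed primitives can compute it, however deeply its loops are nested.

## Conclusion

We have shown that one sieve serves for every closed, time-invariant algorithm on a compact space. At the price of an arbitrarily small fraction of the iterates, it transfers the convergence theorem of the exact algorithm to every implementation whose mean errors vanish. It does so through any finite number of nested loops, provided that each is valid from every starting point.

The price cannot be reduced to zero, and convergence to a single point cannot be guaranteed. The constants $\theta_k$ depend on packing numbers and can be extremely small, so a sieve designed for a particular problem may act much sooner. Whether useful rates can be obtained for a universal sieve on natural classes of algorithms remains open.
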